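# A Short Convergence Proof for the Sherali–Smith Algorithm for Water Distribution Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Smith (1997) solve a nonconvex pipe network design model by branch-and-bound, with lower bounds from the Reformulation-Linearization Technique (RLT). Their main theorem states that, on a feasible problem, the algorithm either stops at an optimum or runs forever, in which case every accumulation point of the relaxation solutions along every infinite branch is optimal. We give a short, self-contained proof in their setting: flows have finite bounds, links of undetermined direction join demand nodes, and a link is oriented once its flow is forced to be positive. The proof rounds the relaxed flow to the nearest vertex of the current box. The rounded point violates the head-loss law by at most a constant times the rounding distance. When the box is split at the relaxed flow, the square of that distance is at most the decrease in the squared diameter of the box. These two inequalities give the theorem without a limiting box or a limiting relaxation.

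**Key words:** Pipe network design, branch-and-bound, convergence, reformulation-linearization technique (RLT).

## 1. Introduction

A water distribution network must meet its demands at adequate pressure, and its designer seeks the cheapest pipes and source heads that do so. Friction losses depend nonlinearly on the flows and the pipe choices, so a locally optimal design need not be globally optimal.

Alperovits and Shamir (1977) treated this problem by a local method that solves a linear program for each trial flow. Eiger *et al.* (1994) gave a global method for a formulation in terms of loops and paths. Sherali and Smith (1997) gave one for an arc formulation, and their Proposition 4, which establishes its convergence, is the subject of this paper. Sherali *et al.* (1998, 2001) later developed other relaxations and partitioning rules for the design problem, and Sherali (1998) treated general polynomial programs with rational exponents.

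Convergence needs an argument because the algorithm splits each box of flows at the relaxation solution, so nested boxes need not shrink to a point. This type of subdivision goes back to Falk and Soland (1969). Its classical analysis extracts a subsequence of solutions tending to a vertex of the limiting box; see Horst and Tuy (1996), and Sherali and Tuncbilek (1992) for the corresponding argument for RLT.

The proof of Sherali and Smith, the only one we know for their algorithm, follows that pattern. It first shows that the linearized products are exact when a flow is at a bound, and deduces that a relaxation solution at a vertex is feasible. It then imports the subsequence argument, fixing one branching arc and making both the boxes and the solutions converge. Finally, it applies exactness on the limiting box. This last step tacitly requires the limit to satisfy the relaxation written on that box, although the constraints change form when an interval collapses. Collapsed intervals do call for care: Barros-González *et al.* (2026) show that a different RLT lemma, due to Sherali and Tuncbilek, can fail on them.

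We work only with boxes that the algorithm actually generates. One error estimate replaces the two exactness propositions and the limiting relaxation, and a one-line inequality for the diameter replaces the subsequence argument. The source of the estimate is familiar. It is the squeeze that Sherali and Smith use in their Proposition 2 for a flow at a bound, applied here at any distance from the bound, as in the inequalities of McCormick (1976). What we contribute is the shorter route obtained by combining this estimate with the diameter inequality. No result from the works above is used in the proofs.

Section 2 states the model. Section 3 describes the relaxation and proves the estimate. Section 4 gives the algorithm and the convergence proof, and Section 5 concludes.

## 2. Model Formulation

The model, relaxation and algorithm are those of Sherali and Smith (1997), in condensed notation. Remarks 1 and 3 spell out the conventions involved.

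The network has source nodes $S$, demand nodes $D$, and an arc set $A$. Each link contributes an arc $a=(i,j)$ and its reverse $a'=(j,i)$. The vector of variables is $y=(Q,H,x)$, with the following components:

- $Q_a$ is the flow on arc $a$.
- $H$ comprises the heads $H_i$ above the ground elevations $E_i$, and the added source heads $H_{si}$.
- $x_{ak}=x_{a'k}$ is the length of new pipe of the $k$th size on the link, for $k=1,\dots,K$.

The cost $c(y)$ is a linear function of $x$ and the $H_{si}$. Let $P$ be the polyhedron defined by the following constraints, in which all other symbols are data:

$$\sum_j Q_{ij}-\sum_j Q_{ji}\le b_i\quad(i\in S),\qquad \sum_j Q_{ij}-\sum_j Q_{ji}=b_i\quad(i\in D), \tag{1a}$$

$$H_i+E_i\le F_i+H_{si},\qquad 0\le H_{si}\le H_{si}^U\qquad(i\in S), \tag{1b}$$

$$H_{iL}\le H_i+E_i\le H_{iU}\qquad(i\in D), \tag{1c}$$

$$x_{ak}\ge0,\qquad \sum_k x_{ak}=R_a\qquad(a\in A). \tag{1d}$$

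Here $R_a$ is the length of the link less that of any retained pipe. The head drop and the resistance of $a=(i,j)$ are

$$\Delta_a=(H_i+E_i)-(H_j+E_j),\qquad \ell_a=\gamma_{a0}+\sum_k\gamma_{ak}x_{ak}.$$

The constants $\gamma$ come from the Hazen–Williams formula. They are nonnegative, and $\ell_a>0$ under (1d). For a fixed exponent $e>1$ (in practice $1.852$ or $2$), the head-loss law is

$$\Delta_a=Q_a^e\ell_a\ \text{ if }Q_a>0,\qquad \Delta_a\le0\ \text{ if }Q_a=0. \tag{2}$$

Since $\Delta_{a'}=-\Delta_a$, this law prevents $Q_a$ and $Q_{a'}$ from both being positive. For $Q_a\ge0$, it is equivalent to $v_a(y)\le0$, where $v_a$ is the continuous function

$$v_a(y)=\max\{\Delta_a-Q_a^e\ell_a,\ \ Q_a^{e+1}\ell_a-Q_a\Delta_a\}. \tag{3}$$

Given a box $\Omega=\prod_a[L_a,U_a]$ with $0\le L_a\le U_a<\infty$, the design problem is

$$\textbf{NOP}(\Omega):\qquad\text{minimize }c(y)\quad\text{subject to}\quad y\in P,\quad Q\in\Omega,\quad v_a(y)\le0\ \ (a\in A).$$

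The box determines the closed, the oriented and the undetermined arcs:

$$A_z=\{a:U_a=0\},\qquad A_1=\{a:U_a>0,\ U_{a'}=0\},$$

$$A_2=\{a:L_a=L_{a'}=0,\ U_a>0,\ U_{a'}>0\}.$$

We call the box *admissible* if these three sets cover $A$ and every arc of $A_2$ joins two demand nodes. Sherali and Smith assume both properties, the second by orienting the links at the sources. Their relaxation needs both in order to be defined.

## 3. The Reformulation-Linearization Relaxation

Fix an admissible box $\Omega$. The relaxation replaces each product $Q_ax_{ak}$ or $Q_aH_i$ by a new variable. We write $\langle\cdot\rangle$ for the result of expanding an expression and making these replacements. This operation is linear and leaves affine expressions unchanged.

For an arc with $L_a<U_a$, the *bound factors* are $Q_a-L_a$ and $U_a-Q_a$. Let $g_a$ be the chord of $Q_a^e$ over $[L_a,U_a]$, and let $f_{a,t}^{m}$ be the tangent to $Q_a^m$ at $t$. Both are affine functions of $Q_a$. Let $T_a\subset[L_a,U_a]$ be any finite set containing both endpoints; Sherali and Smith use six points.

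The linear program **RLT**$(\Omega)$ minimizes $c(y)$ subject to $y\in P$, $Q\in\Omega$, and the following constraints. For an arc with $L_a=U_a$, the law (2) is linear and is imposed as it stands. For every other arc, every $t\in T_a$, and both bound factors $\sigma$, we impose

$$\Delta_a\le\langle g_a\ell_a\rangle, \tag{4a}$$

$$\Delta_a\ge\langle f_{a,t}^{e}\ell_a\rangle\qquad\text{if }a\in A_1, \tag{4b}$$

$$\langle Q_a\Delta_a\rangle\ge\langle f_{a,t}^{e+1}\ell_a\rangle\qquad\text{if }a\in A_2, \tag{4c}$$

$$\langle\sigma x_{ak}\rangle\ge0\ \text{ for all }k,\qquad\sum_k\langle Q_ax_{ak}\rangle=R_aQ_a, \tag{4d}$$

$$H_{iL}\,\sigma\le\langle\sigma(H_i+E_i)\rangle\le H_{iU}\,\sigma\qquad\text{if }a\in A_2\text{ and }i\text{ is an end of }a. \tag{4e}$$

The cost involves only bounded variables, so this program has an optimal solution whenever it is feasible.

REMARK 1 (*Closed Arcs*). Sherali and Smith omit the constraint $\Delta_a\le0$ for $a\in A_z$. If $a'\in A_1$, it is redundant: $\Delta_{a'}\ge0$ follows from (2) when the flow on $a'$ is fixed, and otherwise from (4d) and (4b) with $t=L_{a'}$. Branching never closes a link in both directions. If the initial box does so, deleting that link from the model, as they do, just gives a smaller network. □

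PROPOSITION 1 (*Validity*). *If $\Omega$ is admissible, every feasible point of* NOP$(\Omega)$ *extends to a feasible point of* RLT$(\Omega)$.

*Proof.* Give each new variable the value of the product it replaces. Then (4d) and (4e) follow from (1d) and (1c). A convex function lies below its chord and above its tangents, so $v_a\le0$ and $\ell_a>0$ give (4a) and (4c). If $a\in A_1$, then $Q_{a'}=0$, and so $\Delta_a\ge0$. Hence (2) gives $\Delta_a=Q_a^e\ell_a$ even when $Q_a=0$, and (4b) follows. □

The next result is an approximate converse.

PROPOSITION 2 (*Rounding to a Vertex*). *Given the data and a box $\Omega$, there is a constant $C$ with the following property. Let $\Omega'\subseteq\Omega$ be admissible, let $(Q,H,x)$ be part of a feasible point of* RLT$(\Omega')$, *and let $z$ be a vertex of $\Omega'$. Then*

$$v_a(z,H,x)\le C\,|Q_a-z_a|\qquad\text{for all }a\in A.$$

*Proof.* Fix an arc and drop its subscript. If its flow is fixed, then (2) is imposed and there is nothing to prove. Otherwise let $\sigma=\pm(Q-z)$ be the bound factor that vanishes at $z$, so that its value is $|Q-z|$. The constants in $O(\cdot)$ below depend only on the data and on $\Omega$.

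By (4d) and (1d), the numbers $\langle\sigma x_k\rangle$ are nonnegative and sum to $R\sigma$. Hence $\langle\sigma\ell\rangle=O(\sigma)$. Let $\psi$ be the chord or a tangent at $z$. Its slope $\psi'$ is $O(1)$, because the derivatives of $Q^e$ and $Q^{e+1}$ are bounded on $\Omega$. Since $\psi=\psi(z)\pm\psi'\sigma$, we get

$$\langle\psi\ell\rangle=\psi(z)\,\ell+O(\sigma).$$

At the endpoint $z$, each such line agrees with the power it approximates. Thus (4a), (4b) and (4c), with $t=z$, read

$$\begin{aligned}
\Delta&\le z^e\ell+O(\sigma),\\
\Delta&\ge z^e\ell+O(\sigma)&&\text{on }A_1,\\
\langle Q\Delta\rangle&\ge z^{e+1}\ell+O(\sigma)&&\text{on }A_2.
\end{aligned}$$

The first line bounds the first term of (3). On $A_1$, the second line multiplied by $z$ bounds the second term. On $A_2$, the third line does so, because (4e) gives $\langle Q\Delta\rangle=z\Delta\pm\langle\sigma\Delta\rangle=z\Delta+O(\sigma)$. □

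## 4. Branch-and-Bound Algorithm

Each node of the search tree carries a box $\prod_a[L_a,U_a]$. Given the flow $Q$ in the recorded solution of its relaxation, put

$$w_a=U_a-L_a,\qquad s_a=\min\{Q_a-L_a,\ U_a-Q_a\},\qquad\delta=\max_a w_as_a.$$

The *branching arc* is any arc $p$ attaining this maximum. Since $0\le s_a\le w_a$, we have $\delta=0$ exactly when $Q$ is a vertex of the box. Let $\nu^*$ denote the cost of the incumbent, with $\nu^*=\infty$ if there is none.

*Initialization Step.* Start with an admissible box $\Omega$, and with either a feasible incumbent or none. Bound the root as in Step 2. Stop if its relaxation is infeasible, if $\delta=0$, or if its bound equals the starting value of $\nu^*$. Otherwise select the root.

*Step 1. Partitioning Step.* Replace the selected node by two children, in which the interval of $p$ is $[L_p,Q_p]$ and $[Q_p,U_p]$, respectively. In the second child, set $U_{p'}=0$.

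*Step 2. Bounding Step.* Solve the relaxation of each new node, and discard the node if the relaxation is infeasible. Otherwise make the node active, and record an optimal solution $y$ and the bound $LB=c(y)$. If $\delta=0$ and $LB<\nu^*$, make $y$ the incumbent. Any heuristic may also replace the incumbent by a cheaper feasible point.

*Step 3. Fathoming Step.* Discard all active nodes with $LB\ge\nu^*$. Stop if none remains.

*Step 4. Node Selection Step.* Select an active node with the least $LB$, and go to Step 1.

A node with $\delta=0$ is never selected, so $L_p<Q_p<U_p$ in Step 1. Both children are therefore admissible. Together they retain every feasible point of the parent, since opposite flows cannot both be positive.

REMARK 2 (*Splitting by Direction*). When $p\in A_2$, Sherali and Smith also allow the children to be formed by setting $U_{p'}=0$ in one and $U_p=0$ in the other. We allow this as well. These children are again admissible and retain every feasible point. Such a split removes a link from $A_2$ permanently, so it occurs at most $|A|/2$ times along a branch. □

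REMARK 3 (*Closing the Reverse Arc*). The instruction $U_{p'}=0$ in Step 1 is implicit in the original algorithm, which requires $A_z$, $A_1$ and $A_2$ to partition $A$ at every node. Without it, an undetermined arc that acquired a positive lower bound would belong to none of these sets. □

We can now prove Proposition 4 of Sherali and Smith (1997).

PROPOSITION 3 (*Convergence Result*). *Let $\Omega$ be admissible. If the algorithm stops, then the incumbent solves* NOP$(\Omega)$, *or there is no incumbent and* NOP$(\Omega)$ *is infeasible. If it does not stop, then along every infinite branch of the tree, every accumulation point of the recorded solutions $(Q,H,x)$ solves* NOP$(\Omega)$.

*Proof.* When $\delta=0$, Proposition 2 with $z=Q$ shows that the recorded solution is feasible. Hence every incumbent is feasible.

Let $\hat y$ be any feasible point. By Proposition 1, a node whose box contains its flow has a feasible relaxation and $LB\le c(\hat y)$. If this node is split, a child contains the flow, and if it is discarded, then $\nu^*\le c(\hat y)$ from then on. So at every stop and every selection,

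$$\nu^*\le c(\hat y)\qquad\text{or}\qquad\text{some active node has }LB\le c(\hat y).$$

At a stop no active node has $LB<\nu^*$, so $\nu^*\le c(\hat y)$. This proves the first assertion. Moreover, by Steps 3 and 4 (or Proposition 1, for the root),

$$LB\le c(\hat y)\qquad\text{at every selected node.} \tag{5}$$

Now take an infinite branch. At its $n$th node, let $y^n=(Q^n,H^n,x^n)$ be the recorded solution, $z^n$ a vertex of the box nearest to $Q^n$, and $\rho_n$ the Euclidean diameter of the box. Thus $|Q_a^n-z_a^n|=s_a$ and $\rho_n^2=\sum_aw_a^2$. In either child, Step 1 shortens edge $p$ by at least $s_p$ and lengthens no edge. Hence, for every arc $a$,

$$|Q_a^n-z_a^n|^2\ \le\ w_as_a\ \le\ w_ps_p\ \le\ w_p^2-(w_p-s_p)^2\ \le\ \rho_n^2-\rho_{n+1}^2. \tag{6}$$

This holds for all $n$ except at the finitely many splits of Remark 2. The sequence $\rho_n^2$ is nonincreasing and nonnegative, so its successive differences tend to zero. Therefore $Q^n-z^n\to0$.

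Let $\bar y$ be any accumulation point of $y^n$. It is then also an accumulation point of $(z^n,H^n,x^n)$, and by Proposition 2,

$$v_a(z^n,H^n,x^n)\le C\,|Q_a^n-z_a^n|\to0.$$

Continuity gives $v_a(\bar y)\le0$ for all $a$. Since $P$ and $\Omega$ are closed, $\bar y$ is feasible. Every node of the branch was selected, so (5) gives $c(y^n)\le c(\hat y)$ for all $n$ and every feasible $\hat y$. Hence $c(\bar y)\le c(\hat y)$, and $\bar y$ is optimal. □

REMARK 4 (*A Bound Along Each Branch*). Summing (6) shows that, for any $\varepsilon>0$, at most $\rho_1^2/\varepsilon^2+|A|/2$ of the partitioned nodes on a branch have $\|Q^n-z^n\|_\infty\ge\varepsilon$, where $\rho_1$ is the diameter of $\Omega$. This count concerns a single branch and is not a bound on the work of the exact algorithm. □

## 5. Summary and Conclusions

Apart from the usual bookkeeping of lower bounds, the convergence theorem of Sherali and Smith rests on two inequalities. Proposition 2 bounds the head-loss violation of the rounded solution by the rounding distance, uniformly over the admissible boxes inside the initial one. Inequality (6) forces that distance to zero along the whole of any infinite branch.

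Every accumulation point is therefore handled by continuity of the original constraints. The proof does not select a recurring branching arc, take limits of the product variables, or write a relaxation on a limiting box. It also gives the count in Remark 4, and it shows that the tangents at the two endpoints of each flow interval suffice for convergence.
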